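# The Price of Recursion: A Factor-Two Law for Arbitrary Model Classes on Finite Sample Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models increasingly learn from content that earlier models produced. If each generation sees only $M$ samples from its predecessor, standard estimators accumulate error until the original distribution is lost. We ask how much of this *model collapse* is forced on every learner. We consider an arbitrary class of distributions on a finite sample space $\mathcal X$, with the truth in the class, squared Hellinger loss and unlimited computation.

We construct one learner that is run unchanged in each generation, with $(1+\delta)M$ samples and a shared data-independent seed. Over $n$ generations its risk is at most $2+\delta$ times the minimax risk of learning once from $M$ real samples, plus $O\big(\log(M|\mathcal X|)\log(nM)/(\delta^3M)\big)$. In the worst case over classes the constant 2 is optimal, and for fixed $\delta$ the additive term is optimal up to a factor of order $\log M$. We also show that, up to the same slack, the optimal risk of every class stops growing after $O(\delta^{-3}\log(M|\mathcal X|))$ generations. The main tool is a hypercontractive inequality for the posterior mass of the true model.

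## 1 Introduction

A model trained on the web also writes to the web, and its successors read what it wrote. Shumailov et al. (2023) showed that this feedback can be destructive. Histograms lose their rare symbols and end as point masses, and the mean of a fitted Gaussian performs a random walk. For approximation schemes that are unbiased and satisfy an orthogonality condition, they bound the risk of generation $n$ below by a multiple of $\sum_{i<n}1/M_i$, where $M_i$ is the sample size at step $i$. They conclude that collapse is universal, and that preventing it takes human data or superlinearly growing datasets.

These arguments concern particular ways of fitting a model. They leave open whether the information needed to preserve a distribution is really destroyed, or whether the usual learners merely fail to keep it. Given a model class, how accurate can generation $n$ be under the best possible learner?

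We find that the unavoidable cost is a factor of at most two, rather than $n$. This holds for every class on a finite sample space, with no assumption of smoothness, convexity or finite dimension. The bound allows slightly more samples and has an additive term. That term is negligible when the effective number of parameters is much larger than $\log(M|\mathcal X|)\log(nM)$, where $\log|\mathcal X|$ is essentially the length of one sample.

Our learner always outputs a member of the class. It stores no real data, and is not told whether its input is real or generated. It does use a shared random seed, and it is not computationally efficient.

Section 2 reviews related work, and Section 3 defines the problem and states the results. Section 4 proves the upper bounds. Section 5 evaluates them on examples and proves the lower bounds. Our contributions, all for squared Hellinger loss with the truth in the class, are these:

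- We bound the risk of $n$ generations by about twice the risk of one, plus a term logarithmic in $n$.
- We show that the accuracy of any strategy over logarithmically many generations can be sustained for $n$ generations, with the same slack.
- We show that the factor two is sharp, and that the additive term is nearly so.

## 2 Related work

Two lines of work are close to ours: the theory of model collapse, and the transmission of information along chains.

### 2.1 Model collapse

For fully synthetic training, Seddik et al. (2024), Suresh et al. (2024) and Bakshi and Chakraborty (2026) quantify the collapse of empirical and likelihood-based estimators. Xu et al. (2025) extend the superlinear sampling schedule to a broad family of parametric estimators.

Most positive results keep real data in the loop (Bertrand et al., 2024; Gerstgrasser et al., 2024; Barzilai and Shamir, 2025; Turgeman and Tirer, 2026). In particular, Dey and Donoho (2024) prove a universal inflation factor of $\pi^2/6$ for regular parametric models when all data accumulate. Kanabar and Gastpar (2025) give minimax bounds for discrete distributions when real and synthetic samples are mixed. In our setting no real data remain after the first generation, and the class is arbitrary.

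### 2.2 Iterated learning and coding

A chain of posterior samplers converges to its prior (Griffiths and Kalish, 2007). The closest positive result is that of Chazelle and Wang (2016). They preserve a member of a finite class using logarithmically growing samples, with constants that depend on the separation or number of hypotheses. Their Gaussian chain uses superlinear growth. Niesen et al. (2007) show that logarithmic block lengths suffice to relay a coded message along a line of channels. Here the original distribution is not a codeword, and every relayed model must itself approximate it.

We borrow several ideas. The codebook is built by random coding (Shannon, 1948), in a form inspired by the Poisson constructions of Li and El Gamal (2018) and Li and Anantharam (2021). That posterior sampling doubles squared error is well known; see Blau and Michaeli (2018). Lemma 4.1 follows the route of Gross (1975) from an entropy inequality to hypercontractivity, and resembles sharp-threshold theorems for decoding (Tillich and Zémor, 2000).

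Shared seeds are standard in replicable learning, which can require quadratically more samples (Bun et al., 2023). We need a learner to be reproducible only on its own outputs.

## 3 What is the price of recursion?

Let $\mathcal X$ be finite with $|\mathcal X|\ge2$, and let $\mathcal P$ be any nonempty set of distributions on $\mathcal X$. Write $h(p,q)=\|\sqrt p-\sqrt q\|$, with the Euclidean norm, so that $h^2\le2$. Logarithms are natural. The symbols $C$ and $c_0$ denote positive absolute constants that may change from line to line.

**Definition 3.1 (Generational risk).** A *strategy* consists of a random seed $s$, drawn independently of the truth and of all sampling, and maps $A_1,A_2,\dots$ with values in $\mathcal P$. Starting from $p_0\in\mathcal P$, the dataset $D_i$ consists of $M$ independent samples from $p_i$, and $p_{i+1}=A_{i+1}(D_i,s)$. Define
$$R_n(M)=\inf_{\text{strategies}}\ \sup_{p_0\in\mathcal P}\ \max_{1\le i\le n}\ \mathbb E\,h^2(p_0,p_i).$$

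Private coins can be included in $s$, and non-integer sample sizes are rounded down. The quantity $R_1(M)$ is the ordinary minimax risk, and $MR_1(M)$ plays the role of an effective number of parameters.

**Definition 3.2 (Stable learner).** A randomised learner is *$\eta$-stable* if it takes values in a finite *codebook* $\mathcal C\subseteq\mathcal P$ and, on data from any $c\in\mathcal C$, returns $c$ with probability at least $1-\eta$.

For integers $M\ge2$, $n\ge1$ and for $\delta\in(0,1]$, put
$$B=\log(eM|\mathcal X|),\qquad \varepsilon_n=\frac{C\,B\log(nM)}{\delta^3M},$$
with $C$ sufficiently large.

**Theorem 1 (Factor two).** *For every $\mathcal P$ there is a seeded learner, using at most $(1+\delta)M$ samples, which is $1/(nM)$-stable for each value of its seed. If all generations run this learner with the same seed and fresh private coins, then for every $p_0\in\mathcal P$,*
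$$\mathbb E\max_{1\le i\le n}h^2(p_0,p_i)\le(2+\delta)R_1(M)+\varepsilon_n .$$

For a given class the true price may be less than two. The next theorem shows that, whatever the price is, it is paid early.

**Theorem 2 (Plateau).** *For every $\mathcal P$ and every integer $k\ge CB/\delta^3$,*
$$R_n\big((1+\delta)M\big)\le(1+\delta)R_k(M)+\varepsilon_n .$$
*The bound is attained by a strategy in which the first generation picks a codeword and all later generations run one stable learner.*

**Corollary 3 (Infinite horizon).** *If generation $i$ receives $(1+\delta)M\max\{1,\lceil\log i/\log M\rceil\}$ samples, some strategy satisfies, for every $p_0\in\mathcal P$,*
$$\mathbb E\sup_{i\ge1}h^2(p_0,p_i)\le(2+\delta)R_1(M)+\frac{CB\log M}{\delta^3M}.$$

**Theorem 4 (Lower bounds).**

*(a) There are classes $\mathcal P_d$ with $|\mathcal X|=d^4$ such that, as $d\to\infty$ with $M\sim d^2$, $n\ge2$ and $\log n=o(d/\log d)$,*
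$$R_1(M)\sim\frac1{4d},\qquad R_n(M)\sim\frac1{2d}.$$

*(b) For integers $t,b\ge1$ with $100tb\le M$, there is a class with $\log|\mathcal X|\asymp b\log M$ such that, for $n=\lceil2e^{64t}\rceil$,*
$$R_1(M)\le Ce^{-2t}\,\frac{tb}M,\qquad R_n(2M)\ge\frac{tb}{16M}.$$

*(c) If $\mathcal P$ is connected and has Hellinger diameter $\Delta$, then $R_n(M)\ge c_0\min\{\Delta^2,(\log n)/M\}$ for $n\ge3$.*

Part (a) shows that the constant 2 cannot be lowered. In part (b), with $t\ge\log M$ and $\delta$ fixed, $\varepsilon_n$ has order $tb(\log M)/M$. So the product of $\log|\mathcal X|$ and $\log n$ in the additive term is necessary, up to a factor of order $\log M$.

### 3.1 Causes of the factor two

Informally, there are two sources of error.

- *Statistical error.* The real data locate $\sqrt{p_0}$ only to within squared distance $R_1$ of its posterior mean $z$.
- *Storage error.* The first model must come from a set sparse enough for its successor to identify it exactly. We show that such a set can still contain a point about as close to $z$ as the truth is.

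The two errors are orthogonal, so their squares add. Once the model is a codeword, neither is incurred again.

## 4 Theoretical analysis

We first control the posterior mass of the true model. We use it to build a codebook, from which both upper bounds follow.

If $\delta M<3$, then $\varepsilon_n\ge2$ and a constant learner proves Theorems 1 and 2. Otherwise set
$$\ell=\lfloor\delta M/3\rfloor,\qquad \eta=\frac1{4nM},\qquad \lambda=\frac{\ell}{240B(M+\ell)},\qquad L=\frac{\log(1/\eta)}\lambda .$$
Then $\delta M/6\le\ell\le M/3$, $B\ge2$ and $L\ge\max\{B,1/\lambda,\log(1/\eta)\}$. Any absolute multiple of $L/(\delta\ell)$ or $1/M$ can be absorbed into $\varepsilon_n$.

To *smooth* a sample, replace it with probability $1/M$ by a uniform element of $\mathcal X$. This turns a distribution $q$ into a distribution $\tilde q$ satisfying
$$e^{-B}\le\tilde q(x)\le1,\qquad h^2(q,\tilde q)\le\frac2M,\qquad h^2(p,\tilde q)\le\mathrm{KL}(p\|\tilde q)\le(2+B)\,h^2(p,\tilde q).\tag{1}$$
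The last bound is the standard inequality $\mathrm{KL}(p\|q)\le(2+\log\|p/q\|_\infty)h^2(p,q)$ (Birgé and Massart, 1998).

### 4.1 The posterior mass of the true model

Let $\mu$ be a finitely supported prior on $\mathcal P$. Write $\tilde\mu(q\mid x)$ for the posterior given a smoothed dataset $x$, and $X^m=(X_1,\dots,X_m)$. The posterior mass of the truth can fluctuate greatly. The next lemma says that a small proportion of extra samples outweighs these fluctuations, whatever the prior.

**Lemma 4.1.** *For each $q$ in the support of $\mu$ there is $w(q)>0$ such that, for $X_1,X_2,\dots$ drawn independently from $\tilde q$,*
$$\mathbb E\left(\frac{\tilde\mu(q\mid X^M)}{w(q)}\right)^{\lambda}\le1,\qquad \mathbb E\left(\frac{w(q)}{\tilde\mu(q\mid X^{M+\ell})}\right)^{\lambda}\le1 .$$

*Proof.* Let $F_m=\log\big(\tilde\mu(q\mid X^m)/\mu(q)\big)$, a symmetric function of $X^m$. If $\bar q_{m-1}$ is the posterior predictive law of the next smoothed sample, then
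$$\Delta_m:=F_m-F_{m-1}=\log\frac{\tilde q(X_m)}{\bar q_{m-1}(X_m)},\qquad|\Delta_m|\le B .$$
Let $\mathbb E_m$ integrate over $X_m$ alone. Then $\mathbb E_me^{-\Delta_m}=1$, and $v_m:=\mathbb E_m\Delta_m\in[0,B]$. Since $e^{-x}-1+x\ge x^2/(2+B)$ for $|x|\le B$,
$$\mathbb E_m\Delta_m^2\le2Bv_m.\tag{2}$$

For $|a|\le1/(4B)$ define
$$\phi_m(a)=\mathbb Ee^{aF_m},\qquad u_m(a)=\frac{\log\phi_m(a)}a,\qquad \kappa_m(a)=\frac{\mathbb E[e^{aF_{m-1}}v_m]}{\phi_{m-1}(a)},$$
extending $u_m$ smoothly to $a=0$. We compare the changes of $u_m(a)$ in $m$ and in $a$.

*Adding a sample.* For $|x|\le1$ we have $1+x\le e^x\le1+x+x^2$. With (2), this places $(\mathbb E_me^{a\Delta_m}-1)/a$ between $v_m/2$ and $3v_m/2$. Hence
$$\phi_m(a)/\phi_{m-1}(a)=1+a\vartheta\kappa_m(a)\in[5/8,\,11/8]$$
for some $\vartheta\in[1/2,3/2]$. As $\log(1+x)/x\ge1/2$ on $(-1,1]$,
$$u_m(a)-u_{m-1}(a)\ge\kappa_m(a)/4.\tag{3}$$

*Changing the exponent.* Write $\operatorname{Ent}Y=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$. Differentiation gives $u_m'(a)=\operatorname{Ent}(e^{aF_m})/(a^2\phi_m(a))$.

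For a positive function $Y$ of independent variables, $\operatorname{Ent}Y\le\sum_j\mathbb E\operatorname{Ent}_jY$, where $\operatorname{Ent}_j$ acts on coordinate $j$ alone (Boucheron et al., 2013, Theorem 4.10). By symmetry, the $m$ terms are equal here. Also $\operatorname{Ent}Y\le\mathbb E[Y\log Y-Y+1]$, and $ye^y-e^y+1\le y^2$ for $y\le1$. Therefore
$$\operatorname{Ent}(e^{aF_m})\le m\,\mathbb E\big[e^{aF_{m-1}}a^2\,\mathbb E_m\Delta_m^2\big]\le2Bma^2\kappa_m(a)\phi_{m-1}(a),$$
and so
$$u_m'(a)\le4Bm\,\kappa_m(a).\tag{4}$$

*Trading one for the other.* Since $|F_{m-1}|\le Bm$, we have $\kappa_m(a')\le e^2\kappa_m(a)$ whenever $|a-a'|\le1/(Bm)$. Put $\sigma=1/(120B(M+\ell))$. For $m\le M+\ell$ and $a,a-\sigma\in[-\lambda,\lambda]$, (3) and (4) give
$$u_m(a-\sigma)\ge u_{m-1}(a)+\big(\tfrac14-4e^2Bm\sigma\big)\kappa_m(a)\ge u_{m-1}(a).$$
Apply this $\ell$ times. Because $\ell\sigma=2\lambda$, we obtain $u_{M+\ell}(-\lambda)\ge u_M(\lambda)$. Both claims follow with $w(q)=\mu(q)e^{u_M(\lambda)}$. ∎

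Write $\log_+x=\max\{\log x,0\}$. Markov's inequality now gives
$$\mathbb E\log_+\frac{\tilde\mu(q\mid X^M)}{w(q)}\le\frac1\lambda,\qquad \Pr\big(w(q)>e^L\tilde\mu(q\mid X^{M+\ell})\big)\le\eta.\tag{5}$$

### 4.2 A codebook for any prior

For $z\in\mathbb R^{\mathcal X}$ write $\operatorname{dist}(z,\mathcal C)=\min_{c\in\mathcal C}\|z-\sqrt c\|$. Mutual information is denoted by $I$.

**Proposition 4.2.** *Let $\mu$ be a finitely supported prior. There is a $2\eta$-stable learner $\mathrm{Dec}$, using $M+2\ell$ samples, whose codebook $\mathcal C\subseteq\operatorname{supp}\mu$ has the following property. Let $q\sim\mu$, and let $D$ consist of $M$ independent samples from $q$. For every finitely valued $U$, jointly distributed with $(q,D)$ in any way, and every function $z=z(U)$ with $\|z\|\le1$,*
$$\mathbb E\big(\operatorname{dist}(z,\mathcal C)-\|z-\sqrt q\|\big)_+^2\le\frac{C\,\big(I(q;U\mid D)+L\big)}\ell.\tag{6}$$

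*Proof.* Identify each model with its square root, and regard $w$ as a measure on $\operatorname{supp}\mu$.

**Step 1: random sets.** Fix a $(1/M)$-net of the unit ball of $\mathbb R^{\mathcal X}$ with at most $(3M)^{|\mathcal X|}$ points. A *grid ball* is a closed ball centred on the net with radius in $\{1/M,2/M,\dots,3\}$. Let $K=e^{2B}$. For each integer $g\ge0$, form $\mathcal S_g$ by including each $q\in\operatorname{supp}\mu$ independently with probability $\min\{1,Ke^{2g}w(q)\}$. We claim that, with positive probability, the following hold for all $g$:

1. $\mathcal S_g$ meets every grid ball of $w$-mass at least $e^{-g}$.
2. For every $x\in\mathcal X^{M+\ell}$, at most $3Ke^{2g+L}$ members $q$ of $\mathcal S_g$ satisfy $w(q)\le e^L\tilde\mu(q\mid x)$.

A given ball in property 1 is missed with probability at most $\exp(-Ke^g)$. The count in property 2 is a sum of independent indicators with mean at most $Ke^{2g+L}$, because posterior masses sum to one. By Chernoff's bound, it exceeds three times this number with probability at most $\exp(-Ke^{2g+L})$.

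There are at most $e^{2M|\mathcal X|}$ grid balls and at most $e^{2M|\mathcal X|}$ datasets, while $K\ge29M|\mathcal X|$. A union bound over these and over $g$ proves the claim. Fix such a realisation.

**Step 2: thinning.** Let the *level* $g(q)$ be the least $g$ with $q\in\mathcal S_g$. It is finite because the inclusion probability is eventually one. Put $r_g^2=48(g+L)/\ell$.

Go through $\operatorname{supp}\mu$ in order of nondecreasing level. Keep $q$ if its distance from every model kept so far exceeds $r_{g(q)}$, and let $\mathcal C$ be the set kept. Every $q$ is then within $r_{g(q)}$ of $\mathcal C$. Distinct $c,c'\in\mathcal C$ satisfy $h(c,c')>\max\{r_{g(c)},r_{g(c')}\}$.

**Step 3: decoding.** The learner $\mathrm{Dec}$ smooths its samples. From the first $M+\ell$ of them, denoted $x$, it forms the list
$$\{c\in\mathcal C:\ w(c)\le e^L\tilde\mu(c\mid x)\}.$$
It returns the member $c$ of the list for which $\tilde c$ gives the remaining $\ell$ samples the highest likelihood. If the list is empty, it returns any codeword.

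Suppose the data come from $c\in\mathcal C$. By (5), $c$ is missing from the list with probability at most $\eta$. Let $c'\ne c$ be a codeword of level $g$. Since $r_g\ge4\sqrt{2/M}$, (1) gives $h(\tilde c,\tilde c')\ge r_g/2$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $c'$ ties or beats $c$ is at most
$$\big(1-h^2(\tilde c,\tilde c')/2\big)^\ell\le e^{-6(g+L)}.$$
The list is independent of the last $\ell$ samples. By property 2 and $K\le e^{2L}$, some other member of the list ties or beats $c$ with probability at most
$$\sum_{g\ge0}3Ke^{2g+L}e^{-6(g+L)}\le4e^{-3L}\le\eta.$$
So $\mathrm{Dec}$ is $2\eta$-stable.

**Step 4: covering.** Let $W=W(z,q)$ be the $w$-mass of the closed ball of radius $\|z-\sqrt q\|$ about $z$, and let $g=\lceil\log_+(1/W)\rceil$. This ball lies in a grid ball whose points are all within $\|z-\sqrt q\|+3/M$ of $z$. By property 1 and Step 2,
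$$\operatorname{dist}(z,\mathcal C)-\|z-\sqrt q\|\le3/M+r_g\le2r_g.\tag{7}$$
It remains to bound $\mathbb Eg$.

Write $P(q\mid\cdot)$ for conditional probabilities evaluated at the realised $q$, and put $G=\lceil\log_+(P(q\mid U)/w(q))\rceil$. For fixed $z$ and $x>0$, the set $\{q:W(z,q)<x\}$ has $w$-mass less than $x$, as one sees by considering its farthest member. Hence, for integers $j\ge0$ and real $y\ge0$,
$$\Pr\big(G=j,\ W<e^{-2j-y}\mid U\big)\le e^j\,e^{-2j-y}.$$
Summing over $j$ gives $\Pr(\log(1/W)>2G+y)\le2e^{-y}$. Therefore $\mathbb Eg\le2\,\mathbb EG+3$.

Let $\tilde D$ be $D$ smoothed with fresh coins, and factor
$$\frac{P(q\mid U)}{w(q)}=\frac{P(q\mid U)}{P(q\mid U,\tilde D)}\cdot\frac{P(q\mid U,\tilde D)}{P(q\mid\tilde D)}\cdot\frac{\tilde\mu(q\mid\tilde D)}{w(q)}.$$
We bound the expected $\log_+$ of each factor.

- The first factor has mean at most one, so it contributes at most one.
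- The logarithm of the second has mean $I(q;U\mid\tilde D)$, and the reciprocal of the second has mean at most one. So it contributes at most $I(q;U\mid\tilde D)+1$.
- The third contributes at most $1/\lambda$, by (5).

Finally, with $H$ denoting entropy,
$$I(q;U\mid\tilde D)\le I(q;U\mid D)+H(D\mid\tilde D)\le I(q;U\mid D)+B.$$
Indeed, the set of replaced positions has entropy at most $\log(eM)$, and on average one sample is replaced. Thus $\mathbb Eg\le C(I(q;U\mid D)+L)$, and (7) gives (6). ∎

### 4.3 One learner for all generations

*Proof of Theorem 1.* Fix a finitely supported prior $\pi$, and apply Proposition 4.2 with $\mu=\pi$. The learner cannot know whether its data come from a codeword. It therefore decodes, tests the answer, and re-encodes if the test fails.

The conditional expectations below refer to the Bayesian model in which $p\sim\pi$ and all $M+3\ell$ samples come from $p$. On null events of that model they are assigned arbitrary admissible values.

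1. Run $\mathrm{Dec}$ on the first $M+2\ell$ samples, obtaining $c$.
2. Call the remaining samples $Y_1,\dots,Y_\ell$. Let $\bar p_j$ be the posterior mean of $p$ given the first $M+2\ell+j$ samples, and put
$$Z_j=\prod_{t=1}^j\frac{\bar p_{t-1}(Y_t)}{\tilde c(Y_t)},\qquad\tau=\min\{j:Z_j>1/\eta\},$$
with $\tau=\infty$ if there is no such $j$. Draw $J$ uniformly from $\{0,\dots,\ell-1\}$. On the event $E=\{\tau>J\}$, output $c$.
3. Otherwise output the codeword nearest to $z=\mathbb E[\sqrt p\mid U]$. Here $U=(D,1_E)$, and $D$ consists of the first $M$ samples.

**Stability.** Suppose the data come from a codeword. The first step recovers it with probability at least $1-2\eta$. Given this, $\prod_{t\le j}\bar p_{t-1}(Y_t)/c(Y_t)$ is a nonnegative supermartingale starting at one. The variable $Z_j$ is at most $(1-1/M)^{-\ell}\le3/2$ times this product. By the maximal inequality for nonnegative supermartingales, $E$ fails with probability at most $2\eta$. So the learner is $4\eta$-stable, and $4\eta=1/(nM)$.

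**Risk on $E$.** Now work in the Bayesian model, and put
$$V=\big\|\sqrt p-\mathbb E[\sqrt p\mid D]\big\|^2.$$
The conditional mean minimises squared error, so $\mathbb EV\le R_1(M)$.

Let $\mathcal G$ be generated by the coins of $\mathrm{Dec}$, by $J$, and by the first $M+2\ell+J$ samples. Then $E\in\mathcal G$ and $\bar p_J=\mathbb E[p\mid\mathcal G]$. Let $p'$ be a conditionally independent copy of $p$ given $\mathcal G$. Since $h^2$ is convex in each argument,
$$\mathbb E[h^2(p,\bar p_J)\mid\mathcal G]\le\mathbb E[h^2(p,p')\mid\mathcal G]=2\,\mathbb E\big[\|\sqrt p-\mathbb E[\sqrt p\mid\mathcal G]\|^2\,\big|\,\mathcal G\big]\le2\,\mathbb E[V\mid\mathcal G].$$

Given the past, $Y_{j+1}$ has law $\bar p_j$. The corresponding increment of $\log Z$ has conditional mean $\mathrm{KL}(\bar p_j\|\tilde c)$ and is at most $B$. Hence
$$\mathbb E\big[1_E\,\mathrm{KL}(\bar p_J\|\tilde c)\big]=\frac1\ell\,\mathbb E\sum_{j<\tau\wedge\ell}\mathrm{KL}(\bar p_j\|\tilde c)=\frac{\mathbb E\log Z_{\tau\wedge\ell}}\ell\le\frac{\log(1/\eta)+B}\ell.$$
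By (1), $\mathbb E[1_Eh^2(\bar p_J,c)]\le CL/\ell$. We combine these bounds using the triangle inequality and
$$(x+y)^2\le(1+\delta/2)x^2+(3/\delta)y^2.\tag{8}$$
This gives
$$\mathbb E[1_Eh^2(p,c)]\le(2+\delta)\,\mathbb E[1_EV]+CL/(\delta\ell).\tag{9}$$

**Risk on $E^c$.** Here the output is a function of $U$. By orthogonality, its contribution to the risk is
$$\mathbb E\big[1_{E^c}\big(\|\sqrt p-z\|^2+\operatorname{dist}(z,\mathcal C)^2\big)\big].$$
Apply (6) with $q=p$. As $U$ adds one bit to $D$, we have $I(p;U\mid D)\le\log2$. By (8), the contribution is at most
$$(2+\delta)\,\mathbb E\big[1_{E^c}\|\sqrt p-z\|^2\big]+\frac{CL}{\delta\ell}\le(2+\delta)\,\mathbb E[1_{E^c}V]+\frac{CL}{\delta\ell}.\tag{10}$$
The last step holds because $\mathbb E[\sqrt p\mid D]$ is a function of $U$, and $z$ is optimal given $U$.

**Conclusion.** Adding (9) and (10), every finitely supported prior admits a $1/(nM)$-stable learner with Bayes risk at most $(2+\delta)R_1(M)+CL/(\delta\ell)$. By Lemma A.1, a finite mixture of these learners has at most this risk plus $1/M$ at every $p_0\in\mathcal P$.

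Let the seed select the component of the mixture. By stability, $p_1=\dots=p_n$ with probability at least $1-1/M$. The exceptional event adds at most $2/M$ to the expected maximum loss. ∎

*Proof of Corollary 3.* Take the learner of Theorem 1 with $n=4M^3$. Generation $i$ runs it on $t=\max\{1,\lceil\log i/\log M\rceil\}$ disjoint blocks and returns a most frequent answer. For $i\ge2$ the model changes only if at least half the runs fail. This has probability at most
$$2^t(4M^4)^{-t/2}=M^{-2t}\le\max\{M,i\}^{-2}.$$
These probabilities sum to at most $2/M$, and the first generation uses a single run. ∎

### 4.4 The plateau

An accurate chain can lose only a limited amount of information about its first dataset. Some generation therefore loses almost none, and Proposition 4.2 lets us preserve the accuracy of that generation.

*Proof of Theorem 2.* Put $\rho=R_k(M)+1/M$, and take a strategy whose first $k$ generations have worst-case risk at most $\rho$. Draw $p_0$ from a finitely supported prior. Given the seed,
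$$p_0\to D_0\to p_1\to D_1\to\cdots\to p_k$$
is a Markov chain of finitely valued variables. Up to (11), all quantities are computed for a fixed seed.

For $2\le i\le k-1$, data processing gives
$$I_i:=I(p_i;D_0\mid D_i)=I(D_0;p_i)-I(D_0;D_i)\le I(D_0;D_{i-1})-I(D_0;D_i).$$
Summing, and using the Markov property again,
$$\begin{aligned}\sum_{i=2}^{k-1}I_i&\le I(D_0;D_1)-I(D_0;p_k)=I(D_0;D_1\mid p_k)\\&\le I(p_1;D_1\mid p_k)=I(p_1;D_1)-I(p_1;p_k).\end{aligned}$$
Let $D'$ be a fresh dataset of size $M$ from $p_1$. Then
$$I(p_1;D_1)=I(p_1;D')\le I(p_1;p_k)+I(p_1;D'\mid p_k).$$
Using $\tilde p_k^{\otimes M}$ as a reference law for $D'$ bounds the last term by $M\,\mathbb E\,\mathrm{KL}(p_1\|\tilde p_k)$. With (1), we obtain
$$\sum_{i=2}^{k-1}I_i\le4BM\,\mathbb Eh^2(p_1,p_k)+8B.\tag{11}$$
Averaged over the seed, the right side is at most $16BM\rho+8B$.

For each seed and each such $i$, apply Proposition 4.2 with $\mu$ equal to the law of $p_i$, and with
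$$q=p_i,\qquad D=D_i,\qquad U=D_0,\qquad z=\mathbb E[\sqrt{p_0}\mid D_0].$$
Consider the new strategy whose first generation outputs the codeword nearest to $z$, and whose later generations run $\mathrm{Dec}$.

Since $p_0$ and $p_i$ are independent given $D_0$,
$$\mathbb Eh^2(p_0,p_i)=\mathbb E\|\sqrt{p_0}-z\|^2+\mathbb E\|z-\sqrt{p_i}\|^2.$$
By (6) and (8), the Bayes risk of the new first generation is
$$\mathbb E\|\sqrt{p_0}-z\|^2+\mathbb E\operatorname{dist}(z,\mathcal C)^2\le\Big(1+\frac\delta2\Big)\mathbb Eh^2(p_0,p_i)+\frac{C(I_i+L)}{\delta\ell}.$$
Average over the seed and over $i\in\{2,\dots,k-1\}$. By (11), some choice has Bayes risk at most
$$\Big(1+\frac\delta2+\frac{CB}{k\delta^2}\Big)\rho+\frac{CL}{\delta\ell}\le(1+\delta)\rho+\frac{CL}{\delta\ell},$$
provided the constant in the assumption on $k$ is large enough.

Lemma A.1 turns this into a worst-case bound. The new seed selects a first-generation map together with its decoder. As before, stability gives $p_1=\dots=p_n$ with probability at least $1-1/M$. ∎

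> *Sampling errors need not compound. On any finite sample space, and up to the slack in Theorem 1, a learner can at most double its error once and obtain a model that its successors recover exactly from generated data, with high probability.*

## 5 Evaluation

We now test the upper bounds on three kinds of class. This proves Theorem 4.

### 5.1 Gaussian coordinates: the factor two is attained

Let $\mathbb T=\mathbb R/d\mathbb Z$, divided into arcs of length $d^{-2}$. For $\theta\in\mathbb T^d$, a sample from $p_\theta$ consists of a uniform index $j\in\{1,\dots,d\}$ and the arc containing $\theta_j+Z$, where $Z$ is standard normal. Thus $|\mathcal X|=d^4$.

Let $|u|$ denote distance to zero on $\mathbb T$, and put $\psi(u)=2-2e^{-|u|^2/8}$. Then
$$h^2(p_\theta,p_{\theta'})=\frac1d\sum_j\psi(\theta_j-\theta'_j)+O(d^{-2}).$$
This is the usual Gaussian formula with two corrections. Wrapping contributes $O(e^{-c_0d^2})$. Averaging a density over arcs moves its square root by $O(d^{-2})$ in $L^2$, because the derivative of that square root has bounded $L^2$ norm.

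Let $M\sim d^2$. Outside an event of probability $o(1/d)$, each index occurs $M/d\pm d^{2/3}$ times in each of the first two datasets.

**One generation.** For each index, unwrap its observations around the first one and average them. Since $\psi(u)\le|u|^2/4$, this gives
$$R_1(M)\le(1+o(1))/(4d).\tag{12}$$

**Two generations.** Let $\theta$ be uniform, and let $\theta^{(1)},\theta^{(2)}$ be the parameters output by any strategy. Put $t=\lceil M/d+d^{2/3}\rceil$. A Gaussian sample mean is independent of its residuals. So, outside the exceptional event, $D_0$ and $D_1$ can be simulated using independent coins from
$$Y=\theta+\xi\quad\text{and}\quad Y'=\theta^{(1)}+\xi'\pmod d,$$
where $\xi,\xi'$ are independent with law $\mathcal N(0,I_d/t)$.

Fix those coins and the seed. Then $\theta^{(1)}$ is a function of $Y$, and $\theta^{(2)}$ is a function of $Y'$. The vector $Y$ is uniform and independent of $\xi$. Hence $S=\theta^{(2)}-Y$ is independent of $\xi$, and $\theta^{(2)}-\theta=S+\xi$. Up to $o(1/d)$, the second generation's risk is therefore $d^{-1}\sum_j\mathbb Ef(S_j)$, where
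$$f(v)=\mathbb E\psi(v+\xi_1)=2-2\Big(1+\frac1{4t}\Big)^{-1/2}e^{-|v|^2/(8+2/t)}+O(e^{-c_0d^2}).$$
Laplace's method gives $\int_{\mathbb T}e^{-2tf}=(1+o(1))\,e^{-1/2}\sqrt{2\pi/t}$.

Let $H$ now denote differential entropy on $\mathbb T^d$, which the uniform law maximises. Then
$$H(S)\ge H(Y\mid Y')=H(Y)-H(Y')+H(Y'\mid Y)\ge H(Y'\mid Y)=d\Big(\frac12\log\frac{2\pi e}t-o(1)\Big).$$
On the other hand, Gibbs' inequality gives
$$H(S)\le2t\sum_j\mathbb Ef(S_j)+d\log\int_{\mathbb T}e^{-2tf}.$$
Together these yield $d^{-1}\sum_j\mathbb Ef(S_j)\ge(1-o(1))/(2t)$. Thus
$$R_2(M)\ge(1-o(1))/(2d).\tag{13}$$

Both (12) and (13) hold for every sequence $M\sim d^2$. If $\log n=o(d/\log d)$, we can let $\delta\to0$ slowly enough that $\varepsilon_n=o(1/d)$. Theorem 1 with (12) gives $R_n\le(1+o(1))/(2d)$. Theorem 1 with (13) gives $R_1\ge(1-o(1))/(4d)$. Since $R_n\ge R_2$, part (a) follows. ∎

### 5.2 Rare long documents: the additive term is needed

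Let $\mathbb F$ be a field with $M\le|\mathbb F|\le2M$, and put $d=tb$. The models are indexed by polynomials $f$ over $\mathbb F$ of degree less than $d$. A sample has one of three marked types:

- *short*, with probability $a_1=d/(8M)$: one pair $(x,f(x))$ with $x$ uniform;
- *long*, with probability $a_2=16t/M$: $b$ independent such pairs;
- *blank* otherwise.

Then $\log|\mathcal X|\asymp b\log M$. Distinct polynomials agree on less than half the field, so distinct models satisfy $a_1\le h^2\le2(a_1+a_2)\le Cd/M$.

**One generation.** By Chernoff's bound, $M$ samples include at least $8t$ long ones except with probability $e^{-2t}$. These supply $8d$ uniform evaluation points. Until $d$ distinct points have been seen, each is new with probability at least $1/2$. By Hoeffding's inequality, they determine $f$ except with probability $e^{-2d}$. Hence $R_1(M)\le Ce^{-2t}d/M$.

**Many generations.** Call a dataset of size $2M$ *deficient* if it has no long sample and fewer than $d$ short ones. It has no long sample with probability $(1-a_2)^{2M}\ge e^{-64t}$. Given that, the expected number of short samples is at most $d/2$. So it is deficient with probability at least $e^{-64t}/2$.

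The types and evaluation points can be drawn in advance, independently of the models. For $n=\lceil2e^{64t}\rceil$, one of $D_0,\dots,D_{n-1}$ is deficient with probability at least $1-1/e$. Condition on the seed and on types and points for which this happens. Then $p_n$ is a function of at most $d-1$ field elements. It equals a uniformly chosen $p_0$ with probability at most $1/|\mathbb F|$. Therefore
$$R_n(2M)\ge(1-1/e)(1-1/|\mathbb F|)\,a_1\ge\frac d{16M},$$
which is part (b). ∎

### 5.3 Connected classes: collapse is delayed, not abolished

Suppose a strategy has worst-case risk at most $\gamma^2$ for $n$ generations, where $0<\gamma<\Delta/25$. By connectedness there are $p_0,p_0'\in\mathcal P$ at distance exactly $9\gamma$. Run the two chains with the same seed, coupling their datasets maximally at each step. Once two datasets agree, the chains agree forever.

Fix $1\le i\le n$. By Markov's inequality, with probability at least $7/8$ both $p_i$ and $p_i'$ are within $4\gamma$ of their origins. In that case the chains have not merged, and $h(p_i,p_i')\le17\gamma\le1$. The inequality $\sum\min(P,Q)\ge\frac12\big(\sum\sqrt{PQ}\big)^2$ shows that their next datasets agree with probability at least
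$$\tfrac12\big(1-(17\gamma)^2/2\big)^{2M}\ge\tfrac12e^{-578M\gamma^2}.$$
The events of first merging at step $i$ are disjoint, so $\frac7{16}\,n\,e^{-578M\gamma^2}\le1$. For $n\ge3$ this forces $\gamma^2\ge c_0(\log n)/M$, which proves part (c). ∎

## 6 Discussion and Conclusion

Consider any language-model architecture that generates at most $T$ tokens from a vocabulary of size $V\ge2$, so that $\log|\mathcal X|=O(T\log V)$. If the original distribution is representable, Theorem 1 applies with no further knowledge of the architecture. For fixed $\delta$, its additive term is negligible whenever the effective number of parameters $MR_1(M)$ is much larger than $(T\log V+\log M)\log(nM)$. Under the same condition, Theorem 2 shows that little is lost by choosing a codeword once and copying it thereafter.

This is consistent with the lower bounds of Shumailov et al. (2023), because our learner is biased towards its codewords. It shows that their conclusion does not extend to all learners. In our setting, neither retained human data nor superlinear sampling is necessary, and logarithmic growth suffices for an infinite horizon. The collapse that every learner suffers on a connected class at fixed sample size is governed by $\log n$, rather than by $n$.

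The results have limits. The codebook is exponentially large in general, and we make no claim about efficient training. All generations must share it and must sample faithfully from their models. We also assume that the truth lies in the class and that each dataset comes from a single predecessor. Whether a comparable bound holds when the outputs of many models are mixed in unknown proportions is not settled here.

## A Appendix

### A.1 From priors to the worst case

We record the standard minimax argument used in Section 4.

**Lemma A.1.** *Let $\mathcal A$ be a set of randomised learners on $N$ samples. Suppose that for every finitely supported prior on $\mathcal P$, some $A\in\mathcal A$ has Bayes risk at most $\rho$. Then a finite mixture of members of $\mathcal A$ has risk at most $\rho+1/M$ at every $p\in\mathcal P$.*

*Proof.* Let $f_A(p)$ be the risk of $A$ at $p$. The total variation distance between $p^{\otimes N}$ and $p'^{\otimes N}$ is at most $Nh(p,p')$, and $h\le\sqrt2$. Hence
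$$|f_A(p)-f_A(p')|\le(2N+3)\,h(p,p').$$
Since $\mathcal X$ is finite, $\mathcal P$ has a finite net $\mathcal N\subseteq\mathcal P$ of precision $1/(2M(2N+3))$.

Consider the convex hull of the vectors $(f_A(p))_{p\in\mathcal N}$, $A\in\mathcal A$. Suppose it misses the open convex set of vectors whose coordinates are all below $\rho+1/(2M)$. A separating functional must have nonnegative coefficients. After normalisation it is a prior on $\mathcal N$ under which every $A$ has Bayes risk at least $\rho+1/(2M)$, a contradiction.

So some finite mixture has risk below $\rho+1/(2M)$ on $\mathcal N$. The continuity bound extends this to $\rho+1/M$ on $\mathcal P$. ∎
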